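# Target-Set Certification at Small Gaps: Sharp Gaussian Limits Beyond the Characteristic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hait (2026) shows that certifying a positive effect under each of finitely many target mixtures takes at least $\log(1/\alpha)/\Gamma^*$ observations on average, and certifies with one confidence sequence per target. We determine how far the bound and the rule can be improved, for a fixed target set and Gaussian strata with known variances. The first-order cost is $1-\alpha$ times the value of an explicit convex program, in which iterated logarithms enter through the ratios of consecutive target gaps. For each $\eta>0$, one procedure comes within a factor $1+\eta$ of this cost at every alternative. No adaptive procedure beats it by a factor $1-\eta$, except on a fraction $\eta$ of the parameters in each window of scales. For gaps at most one, both bounds are uniform in $\alpha\le1/2$, up to an additive multiple of the inverse squared smallest gap. For gaps proportional to $\varepsilon$, the characteristic time stays first-order exact precisely while $\log\log(1/\varepsilon)\le\kappa\log(1/\alpha)$, where $\kappa>0$ unless all targets coincide. At fixed $\alpha$, the limiting constant is that of the easiest contrast in the span of the targets. Monitoring each target separately on a deterministic sampling schedule can lose an arbitrarily large factor, even with two targets.

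## 1 Introduction

A sequential study with several strata may have to show that an effect is positive under each of several prespecified population mixtures. Hait (2026) calls this robust directional certification. That paper proposes an intersection–union rule, which stops when every target has a positive lower confidence bound. For Gaussian strata it also proves the lower bound $\log(1/\alpha)/\Gamma^*$ on expected sample size and derives the gap-aware allocation associated with $\Gamma^*$.

This bound leaves out the cost of not knowing the size of the effect. For one target with gap $\varepsilon$, that cost is the classical additional term $\log\log(1/\varepsilon)$ (Farrell 1964; Robbins and Siegmund 1974). For several gaps of order $\varepsilon$, the natural guess is therefore
$$\{\log(1/\alpha)+\log\log(1/\varepsilon)\}/\Gamma^*.$$
We show that this guess is too large whenever two targets differ.

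The reason is geometric. An iterated logarithm is paid because one null parameter can imitate alternatives at many scales. A null parameter with only one vanishing gap imitates alternatives with comparable gaps at few scales, since its other gaps fix the scale. Only parameters at which all gaps vanish do so at every scale, and those lie farther away. When the gaps have different magnitudes, the same reasoning applies to each group of smallest gaps.

All results concern a fixed finite target set and Gaussian strata with known variances.

1. First, we prove a lower bound for all adaptive procedures, uniform in the error level and the relative sizes of the gaps. It holds outside a small exceptional set of parameters, which cannot be removed (Theorem 3.2).

2. Second, we match it to first order at every alternative, within any prescribed factor $1+\eta$ (Theorem 4.1).

3. Third, for proportionally shrinking gaps we locate the threshold at which the characteristic time ceases to be attainable, and we find the optimal constant at fixed $\alpha$ (Corollaries 5.1 and 5.2).

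4. Fourth, for deterministic sampling schedules we show that separate monitoring pays the full guessed cost. Both this rule and the gap-aware allocation can then be inefficient by arbitrarily large factors (Proposition 5.3 and Section 5.3).

## 2 Robust certification and its information constraints

### 2.1 Model and characteristic time

Observations in stratum $j\in\{1,\ldots,J\}$ are independent $N(\delta_j,\sigma_j^2)$, with $\sigma_j>0$ known. The targets $Q^{(1)},\ldots,Q^{(M)}$ are probability vectors, and their gaps are
$$g_m(\delta)=\sum_jq_j^{(m)}\delta_j,\qquad g_*(\delta)=\min_m g_m(\delta).$$
A parameter is an *alternative* if $g_*>0$ and is *null* otherwise.

A procedure chooses each stratum using past data and, if it wishes, randomization. It declares robust positivity after $\tau$ observations, with $\tau=\infty$ if it never declares. It has *level* $\alpha$ if $\mathbb P_\lambda(\tau<\infty)\le\alpha$ for every null $\lambda$. Throughout, $0<\alpha\le1/2$ and $L=\log(1/\alpha)$.

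Write $[M]=\{1,\ldots,M\}$. For an allocation $n\in[0,\infty)^J$, put $|n|=\sum_jn_j$ and $\|x\|_n^2=\sum_jn_jx_j^2/\sigma_j^2$. For nonempty $S\subseteq[M]$, define
$$H_S=\{\lambda:g_m(\lambda)=0\text{ for all }m\in S\},\qquad I_S(\delta,n)=\tfrac12\inf_{\lambda\in H_S}\|\delta-\lambda\|_n^2 .$$
Thus $I_S$ is the information that $n$ provides against the joint vanishing of the gaps in $S$. It depends on $\delta$ only through those gaps. Abbreviate $H=H_{[M]}$ and $I_m=I_{\{m\}}$.

The characteristic information of Hait (2026, Section 6.13) is $\Gamma^*(\delta)=\max_{|w|=1}\min_mI_m(\delta,w)$. Equivalently,
$$L/\Gamma^*(\delta)=\min\{|n|:I_m(\delta,n)\ge L\text{ for every }m\}.\tag{2.1}$$

### 2.2 Scale counts and the cost program

For an alternative $\delta$, set
$$r_S=\max_{m\in S}g_m,\qquad R_S=\min\big(\{1\}\cup\{g_m:m\notin S\}\big),\qquad \ell_S=1+\log_+(R_S/r_S).$$
The number $\ell_S$ counts the scales at which the gaps in $S$ look like zero while the other gaps do not. Our replacement for Equation (2.1) is the convex program
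$$T_\alpha(\delta)=\min\Big\{|n|:\ I_S(\delta,n)\ge\log\frac{\ell_S(\delta)}{\alpha}\ \text{ for every nonempty }S\subseteq[M]\Big\}.\tag{2.2}$$

We have $\ell_S>1$ only if $S$ consists of the $i$ smallest gaps for some $i$. Hence Equation (2.2) adds at most $M$ effective constraints to Equation (2.1). For gaps at most one, only the constraint for $S=[M]$ has a threshold that involves their absolute size. The other thresholds involve ratios of consecutive gaps.

**Lemma 2.1 (Size of the program).** *We have $g_*^2\,T_\alpha(\delta)\to\infty$ whenever $\min(\alpha,g_*)\to0$.*

Additive terms of order $g_*^{-2}$ are therefore of lower order in every such limit. Appendix A contains the proof.

## 3 A lower bound for all adaptive procedures

### 3.1 Windows of scales

An iterated-logarithm lower bound cannot hold at every alternative, because a procedure may begin with a test tuned to one prescribed $\delta$. As in the one-dimensional result of Chen and Li (2015), the bound must concern most scales. We use two kinds of window.

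A *ray window* is specified by an alternative $h$, a number $Y\ge1$ and a unit cube in $H$. It draws
$$\delta=z+\varepsilon h,\qquad \varepsilon=e^{1-y},$$
with $y$ uniform on $[Y,2Y]$ and $z$ independently uniform on the cube. If $H=\{0\}$, then $z=0$.

A *box* also lets the gap ratios vary. Let $d$ be the rank of the target vectors. Choose $d$ linearly independent targets in any order and relabel them $1,\ldots,d$. A parameter is determined by $g_1,\ldots,g_d$ and its orthogonal projection $z$ on $H$. Given $Y_1,\ldots,Y_d\ge1$ and a unit cube in $H$, draw independently $y_i$ uniform on $[Y_i,2Y_i]$ and $z$ uniform on the cube. Then set
$$g_i=e^{1-y_i}g_{i+1}\quad(i<d),\qquad g_d=e^{1-y_d}.$$

For linearly independent targets, every point of a box is an alternative. The next lemma shows that boxes also describe the alternatives for other target sets.

**Lemma 3.1 (Coverage by boxes).** *Every alternative with all gaps at most one lies in a box under which the alternatives have probability at least a positive constant depending only on the targets.*

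### 3.2 The information limit

**Theorem 3.2 (Small-gap lower bound).** *Fix the targets, the variances and $\eta\in(0,1)$. There is a constant $C$ with the following property. For every $\alpha\le1/2$, every level-$\alpha$ procedure and every box, all alternatives outside a set of box probability at most $\eta$ satisfy*
$$\mathbb P_\delta\{\tau<(1-\eta)T_\alpha(\delta)-Cg_*^{-2}\}\le\alpha+\eta$$
*and*
$$\mathbb E_\delta\tau\ge(1-\eta)(1-\alpha)T_\alpha(\delta)-Cg_*^{-2}.$$
*The same holds for every ray window, with $C$ depending also on its direction $h$.*

Appendix B proves the theorem and Lemma 3.1. The factor $1-\alpha$ reflects the option of spending the error probability on an immediate declaration. Farrell's one-target bound has the corresponding factor.

## 4 A procedure that attains the limit

Let $u_j=\lceil\sigma_j^2\rceil$. The procedure uses a small constant $\theta$ and large constants $D,a,A$, none of which depends on $\alpha$ or $\delta$.

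With probability $(1-\theta)\alpha$, declare at once. Otherwise run rounds $k=0,1,\ldots$, with $\rho=2^{-k}$ and fresh observations in each step.

1. *Pilot.* Take $4^ku_j$ observations in each stratum $j$, and let $X$ be the vector of sample means. Go to the next round unless $g_*(X)\ge A\rho$ and $T_\alpha(X)\le D4^k$.

2. *Confirmation.* Choose an integer allocation $n^\circ$ of least total size, breaking ties lexicographically, such that
$$I_S(X,n^\circ)\ge(1+3\theta)\log\{\ell_S(X)/\alpha\}\quad\text{for every nonempty }S.$$
Sample according to $n=n^\circ+4^ku$, and let $X'$ be the new vector of means. Declare if $\|X'-X\|_\infty\le2a\rho$.

**Theorem 4.1 (Uniform attainment).** *Fix the targets, the variances and $\eta>0$. The tuning constants and a constant $C$ can be chosen so that, for every $\alpha\le1/2$, the procedure has level $\alpha$ and*
$$\mathbb E_\delta\tau\le(1+\eta)(1-\alpha)T_\alpha(\delta)+C(1+g_*^{-2})$$
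*at every alternative $\delta$.*

Appendix C contains the proof. The initial coin toss serves only to obtain the factor $1-\alpha$.

## 5 Consequences for target-set design

### 5.1 Proportionally shrinking gaps

Fix an alternative $h$, and let $\delta=z+\varepsilon h$ with $z\in H$ and $0<\varepsilon\le1$. Put $\Lambda=\log\{1+\log(1/\varepsilon)\}$ and
$$\Phi_h(L,\Lambda)=\min\{|n|:\ I_m(h,n)\ge L\text{ for all }m,\ \ I_{[M]}(h,n)\ge L+\Lambda\}.$$
Also define
$$\kappa(h)=\max_{w^*}\frac{I_{[M]}(h,w^*)}{\Gamma^*(h)}-1,$$
where $w^*$ ranges over the allocations that attain $\Gamma^*(h)$.

**Corollary 5.1 (Range of the characteristic time).** *Uniformly in $\alpha$, $\varepsilon$ and $z$,*
$$\varepsilon^2T_\alpha(\delta)=\Phi_h(L,\Lambda)+O(1).$$
*Moreover, $\Phi_h(L,\Lambda)=L/\Gamma^*(h)$ if and only if $\Lambda\le\kappa(h)L$. We have $\kappa(h)>0$ unless all targets coincide.*

As $\alpha\to0$, Hait's bound is thus attainable to first order for all $\varepsilon\ge\exp(1-\alpha^{-\kappa})$. By homogeneity of $\Phi_h$, it is too small by a constant factor at most scales once $\Lambda\ge\kappa'L$ for a fixed $\kappa'>\kappa$.

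For fixed $\alpha$, define the small-gap constant of a procedure by
$$\mathcal C(h)=\limsup_{\varepsilon\downarrow0}\frac{\varepsilon^2}{\log\log(1/\varepsilon)}\ \sup_{z\in H}\mathbb E_{z+\varepsilon h}\tau .$$

**Corollary 5.2 (Easiest-contrast constant).** *The infimum of $\mathcal C(h)$ over level-$\alpha$ procedures is $(1-\alpha)/\Gamma^\circ(h)$, where*
$$\Gamma^\circ(h)=\max_{|w|=1}I_{[M]}(h,w)=\max_{0\ne q\in\operatorname{span}\{Q^{(m)}\}}\frac{(q^\top h)^2}{2\big(\sum_j|q_j|\sigma_j\big)^2}.$$
*The procedures of Theorem 4.1 approach this infimum for all $h$ simultaneously.*

Taking $q=Q^{(m)}$ shows that $\Gamma^\circ$ is at least the characteristic information of the easiest single target. In contrast, $\Gamma^*$ is at most that of the hardest.

A robust procedure is also a valid test for the hardest target, so this may seem to contradict Farrell's bound. For that single-target problem, however, the other gaps are nuisance parameters. The saving occurs only where they are small too, which is an exceptional set of nuisance values.

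### 5.2 The cost of separate monitoring

A *deterministic schedule* fixes the sample counts $n(t)$, with $|n(t)|=t$, in advance. It may be tuned to $h$ and $\alpha$.

A *vertexwise rule* uses such a schedule and satisfies $\tau\ge\max_m\tau_m$. Here $\tau_m$ is a level-$\alpha$ test of $g_m\le0$ whose distribution depends on $\delta$ only through $g_m$. The intersection–union rule of Hait (2026, Section 6.9) has this form when the schedule is deterministic and each confidence sequence is computed from its own target's stratified estimates.

**Proposition 5.3 (Architecture and allocation penalties).** *Fix $h$.*

*(a) For each $\eta\in(0,1)$ there is $C$ such that the following holds for every $\alpha\le1/2$, every vertexwise rule and every $Y\ge1$. For all but a fraction $\eta$ of $y\in[Y,2Y]$, and every $z\in H$, the parameter $\delta=z+e^{1-y}h$ satisfies*
$$\mathbb E_\delta\tau\ge\frac{(1-\eta)(1-\alpha)(L+\Lambda)-C}{\Gamma^*(\delta)}.$$
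*In particular, $\mathcal C(h)\ge(1-\alpha)/\Gamma^*(h)$.*

*(b) Every level-$\alpha$ procedure with a deterministic schedule satisfying $n(t)/t\to w$ has $\mathcal C(h)\ge(1-\alpha)/I_{[M]}(h,w)$, whatever its stopping rule.*

Appendix D proves the two corollaries and the proposition.

### 5.3 A closed-form example

Let $J=M$ and $\sigma_j=1$, and let target $m$ put all its weight on stratum $m$. Suppose $0<g_1\le\cdots\le g_M\le g_{M+1}:=1$, and put $y_i=1+\log(g_{i+1}/g_i)$.

With $x_m=n_mg_m^2/2$, the constraints in Equation (2.2) become $x_m\ge L$ and $x_1+\cdots+x_i\ge L+\log y_i$. The smallest feasible partial sums are
$$s_0=0,\qquad s_i=L+\max(s_{i-1},\log y_i).$$
The prices $2/g_i^2$ are nonincreasing, so summation by parts shows that these sums are optimal:
$$T_\alpha(\delta)=\sum_{i=1}^M\frac{2(s_i-s_{i-1})}{g_i^2}.$$

If all gaps equal $\varepsilon$, then $T_\alpha=2\varepsilon^{-2}\max(ML,\,L+\Lambda)$ and $\kappa=M-1$. The corresponding vertexwise bound is $2M\varepsilon^{-2}(L+\Lambda)$.

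For $M=2$ and $h=(1,K)$ with $K\ge1$, the gap-aware allocation is $w^*=(K^2,1)/(K^2+1)$, and
$$\Gamma^*=\frac{K^2}{2(K^2+1)},\qquad I_{[2]}(h,w^*)=\frac{K^2}{K^2+1},\qquad\Gamma^\circ=\frac{K^2}2.$$
At fixed $\alpha$, vertexwise rules therefore lose a factor of at least $K^2+1$. A deterministic gap-aware schedule loses at least $(K^2+1)/2$ with any stopping rule. For $K>1$, the optimal design spends almost all its observations on the easier target.

**Table 1. Leading term of $\varepsilon^2T_\alpha/2$ for two targets, with $g_1=\varepsilon\to0$ and $\alpha$ fixed**

| Larger gap $g_2$ | Leading term |
|---|---|
| $K\varepsilon$, with $K\ge1$ fixed | $K^{-2}\log\log(1/\varepsilon)$ |
| $\varepsilon\sqrt{\log\log(1/\varepsilon)}$ | $\log\log\log\log(1/\varepsilon)$ |
| $\sqrt\varepsilon$ | $\log\log(1/\varepsilon)$ |

Theorem 4.1 covers all three rows with one procedure. The cost is not monotone in the larger gap, and the smallest gap does not determine even its order of magnitude.

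## 6 Relation to tests of power one, pure exploration, and intersection–union testing

### 6.1 Iterated-logarithm bounds

The one-target constant is due to Farrell (1964); see also Robbins and Siegmund (1974). Jamieson et al. (2014) apply it to best-arm identification. Ram and Ramdas (2026) prove an iterated-logarithm law for the empirical $\mathrm{KL}_{\inf}$ of a single mean.

The closest antecedents are Chen and Li (2015) and Chen, Li, and Qiao (2017). For best-arm identification, and up to unspecified factors, they show that the iterated logarithm of the inverse gap need not be paid once per arm. Chen and Li also prove a one-dimensional lower bound at most scales. Our counting of scales follows their idea and Farrell's. The new elements are the joint constraints indexed by groups of targets, their dependence on gap ratios, and matching leading constants uniformly in $\alpha$.

### 6.2 Characteristic times

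Attainment as $\alpha\to0$ at a fixed alternative is established methodology (Garivier and Kaufmann 2016; Degenne and Koolen 2019), and we claim no novelty for that case. The finite-confidence bounds of Chen et al. (2017) and Katz-Samuels et al. (2020) for structured problems carry logarithmic factors in the inverse gap, so they do not identify the constants found here. The pilot-and-confirmation structure comes from Karnin (2016) and Chen et al. (2017).

### 6.3 Union and intersection nulls

The intersection–union principle is treated by Berger (1982). Berger (1989) shows that its fixed-sample power can be improved by enlarging the rejection region near the corner of the alternative. Here the slack at the corner yields a first-order saving in sample size.

Hait (2026) contrasts the union null of robust certification with the intersection null of Sandoval, Waudby-Smith, and Jordan (2026). Corollary 5.2 connects the two. For proportionally shrinking gaps at fixed level, the cost of rejecting the union null is set by the information against the intersection $H$.

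## 7 Limitations and extensions

### 7.1 Finite-sample constants

The additive constants depend on the targets, the variances and $\eta$, and they are not optimized. We claim no numerical gain at gaps near $0.1$, such as those in Hait's PromptEval replay. The results also do not address $J$ or $M$ growing.

### 7.2 Outcomes and sampling rules

The proof of Theorem 4.1 uses only sub-Gaussian tail bounds. It therefore applies to independent outcomes in $[-1,1]$ with $\sigma_j=1$. A matching variance-adaptive result for bounded outcomes is not proved.

Theorem 3.2 covers every adaptive design, but Proposition 5.3 is restricted to deterministic schedules. It does not cover randomized importance-weighted or adaptively tracked implementations.

## 8 Conclusion

In the Gaussian model, robust certification has two information requirements. Each target needs $\log(1/\alpha)$ units of evidence. Each group of smallest gaps also needs joint evidence that grows with the iterated logarithm of its separation from the remaining gaps. The characteristic time is sharp when the gap-aware allocation already supplies this joint evidence. Otherwise Equation (2.2) gives the first-order cost and an allocation that attains it.

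## References

Berger, Roger L. 1982. "Multiparameter Hypothesis Testing and Acceptance Sampling." *Technometrics* 24 (4): 295–300.

Berger, Roger L. 1989. "Uniformly More Powerful Tests for Hypotheses Concerning Linear Inequalities and Normal Means." *Journal of the American Statistical Association* 84 (405): 192–199.

Chen, Lijie, Anupam Gupta, Jian Li, Mingda Qiao, and Ruosong Wang. 2017. "Nearly Optimal Sampling Algorithms for Combinatorial Pure Exploration." *Conference on Learning Theory*. arXiv:1706.01081.

Chen, Lijie, and Jian Li. 2015. "On the Optimal Sample Complexity for Best Arm Identification." arXiv:1511.03774.

Chen, Lijie, Jian Li, and Mingda Qiao. 2017. "Towards Instance Optimal Bounds for Best Arm Identification." *Conference on Learning Theory*.

Degenne, Rémy, and Wouter M. Koolen. 2019. "Pure Exploration with Multiple Correct Answers." arXiv:1902.03475.

Farrell, R. H. 1964. "Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests." *Annals of Mathematical Statistics* 35 (1): 36–72.

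Garivier, Aurélien, and Emilie Kaufmann. 2016. "Optimal Best Arm Identification with Fixed Confidence." *Proceedings of Machine Learning Research* 49: 998–1027.

Hait, Subir. 2026. "Target-Aware Sequential Inference: Pooled versus Stratified Anytime-Valid Designs." arXiv:2609.37873.

Jamieson, Kevin, Matthew Malloy, Robert Nowak, and Sébastien Bubeck. 2014. "lil' UCB: An Optimal Exploration Algorithm for Multi-Armed Bandits." *Proceedings of Machine Learning Research* 35: 423–439.

Karnin, Zohar. 2016. "Verification Based Solution for Structured MAB Problems." *Advances in Neural Information Processing Systems* 29.

Katz-Samuels, Julian, Lalit Jain, Zohar Karnin, and Kevin Jamieson. 2020. "An Empirical Process Approach to the Union Bound: Practical Algorithms for Combinatorial and Linear Bandits." arXiv:2006.11685.

Ram, Ashwin, and Aaditya Ramdas. 2026. "An Asymptotic Law of the Iterated Logarithm for $\mathrm{KL}_{\inf}$." arXiv:2602.05259.

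Robbins, Herbert, and David Siegmund. 1974. "The Expected Sample Size of Some Tests of Power One." *Annals of Statistics* 2 (3): 415–436.

Sandoval, Ricardo J., Ian Waudby-Smith, and Michael I. Jordan. 2026. "Multi-Armed Sequential Hypothesis Testing by Betting." arXiv:2603.17925.

# Appendix

## A Elementary facts and proof of Lemma 2.1

Throughout the appendix, $0<\theta\le1/10$ and $\sigma_{\min}=\min_j\sigma_j$. Constants may depend on the targets, the variances and $\theta$, and on $h$ when a direction is fixed. They never depend on $\alpha$, the procedure or the position of a window.

**(F1)** As an infimum of nonnegative linear functions, $I_S(\delta,\cdot)$ is nondecreasing, homogeneous, superadditive and upper semicontinuous. It is also nondecreasing in $S$. Every point of $H_S$ is null.

**(F2)** We have $|g_m(x)|\le\|x\|_\infty$. Hence adding $s\sigma_j^2$ observations to every stratum raises $I_S(\delta,\cdot)$ by at least $\frac s2\max_{m\in S}g_m(\delta)^2$.

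**(F3)** There is $c_0$ such that every $x$ lies within sup-distance $c_0\max_{m\in S}|g_m(x)|$ of $H_S$, for every $S$. This holds because each of the finitely many linear maps $x\mapsto(g_m(x))_{m\in S}$ has a right inverse on its range.

**(F4)** For $I,b\ge0$, we have $\frac12(\sqrt{2I}-b)_+^2\ge(1-\theta)I-b^2/(2\theta)$.

*Proof of Lemma 2.1.* By (F3), $I_S(\delta,n)\le c_0^2r_S^2|n|/(2\sigma_{\min}^2)$. Thus $T_\alpha$ is at least a positive constant times $r_S^{-2}\log(\ell_S/\alpha)$ for every $S$. Taking $S$ to be a target with the smallest gap settles the case $\alpha\to0$.

If $g_*\to0$, pass to a subsequence on which every $g_m/g_*$ converges in $[1,\infty]$. Let $S$ contain the targets with finite limits. Then $r_S=O(g_*)$ and $\ell_S\to\infty$. Every subsequence has such a further subsequence, which proves the claim. $\square$

## B Proof of the lower bound

Let $N(t)$ be the vector of sample counts. For an allocation $n$, define its regularization $\tilde n=n+(\theta|n|/J)\mathbf 1$. On $\{\tau<\infty\}$, write $\tilde N$ for the regularization of $N(\tau)$, so that $|\tilde N|=(1+\theta)\tau$.

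**Lemma B.1 (Change of measure).** *Let $E\subseteq\{\tau<\infty\}$ be an event determined at time $\tau$. For all $\delta,\lambda$ and $b,x>0$,*
$$\mathbb P_\delta\big(E,\ \tfrac12\|\delta-\lambda\|_{N(\tau)}^2\le b\big)\le e^{-\theta x}+e^{(1+\theta)b+x}\,\mathbb P_\lambda(E).$$

*Proof.* Put $V_t=\frac12\|\delta-\lambda\|^2_{N(t)}$. The log-likelihood ratio of $\delta$ to $\lambda$ is $V_t+Z_t$, where $\exp(\theta Z_t-\theta^2V_t)$ is a mean-one $\mathbb P_\delta$-martingale. By Ville's inequality, $Z_t\le\theta V_t+x$ for all $t$, except with probability $e^{-\theta x}$. On the rest of the stated event, the likelihood ratio at $\tau$ is at most $e^{(1+\theta)b+x}$. $\square$

**Lemma B.2 (Finitely many projections).** *There is a constant $K$ with the following property. If $\max_{m\in S}|g_m(v_0)|=1$, there is a set $\mathcal V\subset v_0+H_S$ of at most $K$ points, each of sup-norm at most $K$, such that every allocation $n$ satisfies*
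$$|n|\le K I_S(v_0,\tilde n),\qquad \min_{v\in\mathcal V}\tfrac12\|v\|_n^2\le(1+\theta)I_S(v_0,\tilde n).$$
*The set depends on $v_0$ only through $(g_m(v_0))_{m\in S}$.*

*Proof.* The first inequality follows from (F2). For the second, take $|n|=1$ by homogeneity. The norms $\|\cdot\|_{\tilde n}$ are then uniformly equivalent to the sup-norm.

The affine space $v_0+H_S$ contains a point of sup-norm at most $c_0$, and all its points have sup-norm at least one. Its point of least $\tilde n$-norm therefore lies in a fixed bounded set and has norm bounded away from zero. Take $\mathcal V$ to be a sufficiently fine net of that bounded part of $v_0+H_S$, and use $n\le\tilde n$. $\square$

*Proof of Theorem 3.2.* Choose $x$ with $Ke^{-\theta x}\le\theta^2/(2M)$. For $y\ge1$, put
$$b(y)=(1-3\theta)\log(y/\alpha)-C_1,$$
where $C_1$ will be large.

Suppose $r=\max_{m\in S}|g_m(\delta)|>0$, and take $\mathcal V$ from Lemma B.2 with $v_0=\delta/r$. Each point $\delta-rv$ lies in $H_S$ and is null. On $\{I_S(\delta,\tilde N)<b(y)\}$ we have $\tau r^2\le K\log(y/\alpha)$, and some $v\in\mathcal V$ has $\frac12\|rv\|^2_{N(\tau)}\le(1+\theta)b(y)$.

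Since $(1+\theta)^2(1-3\theta)\le1-\theta$, Lemma B.1 gives, for every event $E\subseteq\{\tau<\infty\}$ determined at $\tau$,
$$\mathbb P_\delta\{E,\ I_S(\delta,\tilde N)<b(y)\}\le\frac{\theta^2}{2M}+e^{x-C_1}\Big(\frac y\alpha\Big)^{1-\theta}\sum_{v\in\mathcal V}\mathbb P_{\delta-rv}\Big\{E,\ \tau r^2\le K\log\frac y\alpha\Big\}.\tag{B.1}$$
If $b(y)\le0$, the left side is zero.

**Step 1: bounded scale counts.** Every probability in the sum is at most $\alpha$. So for any constant $Y_0\ge1$, a large $C_1$ ensures
$$\mathbb P_\delta\{\tau<\infty,\ I_S(\delta,\tilde N)<b(y)\}\le\theta^2/M\qquad(1\le y\le Y_0).\tag{B.2}$$

**Step 2: very early declarations.** For an alternative $\delta$, the parameter $\delta-g_*\mathbf 1$ is null. Put $c=4\theta^2\sigma_{\min}^2$. The relative entropy between the two laws of the first $\lfloor c/g_*^2\rfloor$ observations is at most $2\theta^2$. Pinsker's inequality gives
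$$\mathbb P_\delta(\tau g_*^2\le c)\le\alpha+\theta.\tag{B.3}$$

**Step 3: sharing the error probability among scales.** Fix a box and $i\le d$. Put $S=[i]$ and $r=g_i$, and let
$$B_i=\{\tau<\infty,\ \tau r^2>c,\ I_{[i]}(\delta,\tilde N)<b(Y_i)\}.$$
We claim that the box average of $\mathbb P_\delta(B_i)$ is at most $\theta^2/M$. For $Y_i\le Y_0$ this follows from Equation (B.2). Suppose $Y_i>Y_0$.

Condition on $y_1,\ldots,y_{i-1}$. This fixes $(g_m/r)_{m\le i}$ and hence $\mathcal V$. The remaining variables are $\log r$ and $\xi=(g_{i+1},\ldots,g_d,z)$, with density
$$Y_i^{-1}\prod_{i<l\le d}(Y_lg_l)^{-1}$$
on the box. The linear map $\xi$ is a coordinate system on $H_{[i]}$.

Fix $v\in\mathcal V$. The null point $\lambda=\delta-rv$ has coordinates $\xi'=\xi-r\,\xi(v)$. We have $r\le e^{1-Y_0}$, and $r\le e^{1-Y_0}g_l$ for $i<l\le d$. Choose $Y_0$, independently of $C_1$, so that this translation changes each such $g_l$ by at most $g_l/3$ and each coordinate of $z$ by at most one.

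Then $\xi'$ lies in the box enlarged by one on each side in every coordinate $y_l$ ($l>i$) and every coordinate of $z$. Also $1/g_l\le2/g_l'$. Translation preserves Lebesgue measure for each $r$. The density of $(\log r,\xi')$ is therefore at most $f(\xi')/Y_i$, where
$$f(\xi')=\mathbf 1\{\xi'\text{ is in the enlarged box}\}\prod_{i<l\le d}\frac2{Y_lg_l'},\qquad\int f\le6^J.$$

For each fixed null $\lambda$, Fubini's theorem gives
$$\int\mathbb P_\lambda\Big\{c<\tau r^2\le K\log\frac{Y_i}\alpha\Big\}\,d\log r\le\frac\alpha2\log_+\Big(\frac Kc\log\frac{Y_i}\alpha\Big).$$
Apply Equation (B.1) with $E=\{c/r^2<\tau<\infty\}$ and $y=Y_i$. Writing $t=Y_i/\alpha\ge2$, the average of its second term is at most
$$e^{x-C_1}K6^J\,t^{-\theta}\log_+\{(K/c)\log t\}.$$
The function of $t$ is bounded, so a large $C_1$ makes this at most $\theta^2/(2M)$. This proves the claim.

For a ray window, use only $S=[M]$, with $r=\varepsilon\max_mg_m(h)$ and $Y$ in place of $Y_i$. The set $\mathcal V$ is again fixed. The null point is $z+(\varepsilon h-rv)$, a translation of $z$ within $H$ by $O(\varepsilon)$. The same argument applies, with no coordinates $g_l$.

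**Step 4: combining the events.** By Markov's inequality, $\sum_i\mathbb P_\delta(B_i)\le\theta$ outside a set of window probability $\theta$. Take an alternative outside this set, and use Equation (B.3) and Equation (B.2) for each single target. With $\mathbb P_\delta$-probability at least $1-\alpha-3\theta$, either $\tau=\infty$ or
$$\tau g_*^2>c,\qquad I_m(\delta,\tilde N)\ge b(1)\ \ (m\le M),\qquad I_{[i]}(\delta,\tilde N)\ge b(Y_i)\ \ (i\le d).\tag{B.4}$$
For a ray window, the last family is replaced by the single inequality $I_{[M]}(\delta,\tilde N)\ge b(Y)$.

**Step 5: passing to all sets $S$.** We show that, outside a further set of window probability $\theta$, Equation (B.4) implies
$$I_S(\delta,\tilde N)\ge(1-3\theta)\log(\ell_S/\alpha)-C_2\quad\text{for every nonempty }S.\tag{B.5}$$
On a ray this is immediate, because $\ell_S=O(1)$ for $S\ne[M]$ and $\ell_{[M]}=O(Y)$.

For a box, expand $Q^{(m)}$ in the ordered basis. Let $i(m)$ be the last index with a nonzero coefficient, and call that coefficient $a_m$. If $i(m)=1$, then $g_m=g_1$. If $i=i(m)\ge2$, then
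$$g_m/g_i=a_m+e^{1-y_{i-1}}\zeta,$$
where $\zeta$ depends only on $y_1,\ldots,y_{i-2}$. For $0<\gamma<1$, the event $|g_m|\le\gamma|a_m|g_i$ confines $y_{i-1}$ to an interval of length $\log\{(1+\gamma)/(1-\gamma)\}$. Since $Y_{i-1}\ge1$, there is a constant $K'\ge1$ such that $g_{i(m)}\le K'|g_m|$ for all $m$, outside a set of box probability $\theta$.

Given $S$, let $i=\max_{m\in S}i(m)$. There are two cases.

- If $S$ omits a basis target in $[i]$, then $R_S\le g_i\le K'r_S$. Thus $\ell_S\le1+\log K'$, while $I_S\ge b(1)$.
- If $[i]\subseteq S$, then $r_S\ge g_i$. Also $R_S\le g_{i+1}$ when $i<d$, and $R_S\le1$ when $i=d$. Thus $\ell_S\le y_i\le2Y_i$, while $I_S\ge b(Y_i)$.

Both cases give Equation (B.5).

**Step 6: sample size.** Add $2C_2\sigma_j^2/g_*^2$ to coordinate $j$ of $\tilde N$, and divide by $1-3\theta$. By (F2) and Equation (B.5), the result is feasible in Equation (2.2). Hence
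$$\mathbb P_\delta\Big\{\tau\ge(1-4\theta)T_\alpha(\delta)-2C_2g_*^{-2}\textstyle\sum_j\sigma_j^2\Big\}\ge1-\alpha-3\theta\ge(1-6\theta)(1-\alpha).$$
Taking $\theta=\eta/10$ proves both assertions. $\square$

*Proof of Lemma 3.1.* Scan the targets in increasing order of gap, keeping each one that is linearly independent of those already kept. Use this ordered basis, let $Y_i$ equal the given parameter's value of $y_i$, and choose a cube containing its $z$.

At the given parameter, $g_m/g_{i(m)}\ge1$ for every $m$. These ratios are polynomials, drawn from a finite family, in the variables $t_l=e^{1-y_l}\in(0,1]$. They therefore stay positive if each $t_l$ changes by at most some constant $\gamma\in(0,1)$.

If $e^{1-Y_l}\le\gamma$, that restriction holds throughout the box. Otherwise $Y_l\le1+\log(1/\gamma)$, and the restriction holds for $y_l\in[Y_l,Y_l+\gamma]$. By independence, the alternatives have probability at least $[\gamma/\{1+\log(1/\gamma)\}]^d$. $\square$

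## C Proof of uniform attainment

Set $D=40|u|/\theta$ and $p=\theta/80$, and choose $a$ with $4Je^{-a^2/2}\le p$. The constant $A$ is chosen last.

Rounding gives $|n^\circ|\le(1+3\theta)T_\alpha(X)+J$. Every confirmation sample therefore has $|n|\le(2D+2|u|)4^k$. Consequently
$$\|v\|_n\le c_1\|v\|_\infty/\rho\quad\text{for all }v,\qquad c_1^2=(2D+2|u|)/\sigma_{\min}^2 .$$

**Step 1: level.** Fix a null $\lambda$. In round $k$, define
$$S_k=\{m:|g_m(\lambda)|\le\rho\},\qquad R=\min\big(\{1\}\cup\{|g_m(\lambda)|:m\notin S_k\}\big),$$
$$t_k=\log(R/\rho)\ge0,\qquad U=\|X-\lambda\|_\infty/\rho.$$
The sets $S_k$ are nested, so they take at most $M+1$ values. While $S_k$ is constant, $t_k$ increases by $\log2$ per round. Hence
$$\sum_k(1+t_k)^{-1-\theta}\le(M+1)\sum_{i\ge0}(1+i\log2)^{-1-\theta}<\infty.\tag{C.1}$$

Suppose confirmation is attempted. We claim that some nonempty $S$ satisfies
$$\|X-\lambda\|_n\ge\sqrt{2I_S(X,n)}-c_0c_1,\qquad\ell_S(X)\ge\frac{1+t_k}{2+U}.\tag{C.2}$$

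If $S_k\ne\emptyset$, take $S=S_k$. The first inequality holds because $\lambda$ is within sup-distance $c_0\rho$ of $H_S$. All gaps of $X$ are positive, so $r_S(X)\le(1+U)\rho$ and $R_S(X)\ge R-U\rho$. Since $R_S\le e^{\ell_S-1}r_S$, we obtain
$$e^{t_k}\le e^{\ell_S(X)-1}(1+U)+U\le e^{\ell_S(X)-1}(2+2U).$$
Therefore $1+t_k\le\ell_S(X)+1+U\le\ell_S(X)(2+U)$.

If $S_k=\emptyset$, some target has $g_m(\lambda)\le-R$, and we take $S=\{m\}$. The segment from $X$ to $\lambda$ crosses $H_S$, which gives the first inequality. Also $U\ge e^{t_k}\ge1+t_k$, which gives the second. This proves Equation (C.2).

Put $b=c_1(2a+c_0)$. The acceptance cube has $n$-distance at least $\sqrt{2I_S(X,n)}-b$ from $\lambda$. A closed convex set at $n$-distance $s$ from $\lambda$ lies in a half-space at that distance, so it contains $X'$ with probability at most $e^{-s^2/2}$. By (F2),
$$I_S(X,n)\ge(1+3\theta)\log\{\ell_S(X)/\alpha\}+A^2/2.$$
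Using (F4), Equation (C.2) and $(1-\theta)(1+3\theta)\ge1+\theta$, we find
$$\mathbb P_\lambda(\text{round }k\text{ declares}\mid X)\le\alpha\,e^{b^2/(2\theta)-A^2/4}\,\frac{(2+U)^2}{(1+t_k)^{1+\theta}}.$$
Now $\mathbb E_\lambda(2+U)^2\le8+2J$. By Equation (C.1), a large $A$ makes the sum over all rounds at most $\theta\alpha$, uniformly in $\lambda$ and $\alpha$. With the initial coin toss, the level is at most $\alpha$.

**Step 2: stability of the program.** Fix an alternative $\delta$, and write $T=T_\alpha(\delta)$ and $g_*=g_*(\delta)$. Suppose $\|X-\delta\|_\infty\le a\rho$ and $g_*(X)\ge A\rho$. We show that, for large $A$,
$$T_\alpha(X)\le\bar T:=\frac{(1+\theta)T+4|u|g_*^{-2}}{1-\theta}.\tag{C.3}$$

Take $A\ge6a$. Then $g_*\ge A\rho/2$, so $\|X-\delta\|_\infty\le\gamma g_*$ with $\gamma=2a/A\le1/3$. It follows that $\ell_S(X)\le\ell_S(\delta)+\log2\le e\,\ell_S(\delta)$.

Let $n^*$ attain $T$. Put $s=\theta T/|u|+4/g_*^2$ and $n'=n^*+su$. Then $|n'|\le2s|u|/\theta$. The triangle inequality, (F2) and (F4) give
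$$I_S(X,n')\ge(1-\theta)\Big\{\log\frac{\ell_S(\delta)}\alpha+\frac{sg_*^2}2\Big\}-\frac{|u|\gamma^2}{\theta^2\sigma_{\min}^2}\,sg_*^2.$$
Increase $A$ until the coefficient in the last term is at most $(1-\theta)/4$. Since $sg_*^2\ge4$, the right side is then at least $(1-\theta)\log\{\ell_S(X)/\alpha\}$. Thus $n'/(1-\theta)$ is feasible at $X$, which proves Equation (C.3).

**Step 3: expected cost.** Call a round *good* if $X$, and also $X'$ when it is drawn, is within sup-distance $a\rho$ of $\delta$. Given the past, each round is good with probability at least $1-p$. A good round that attempts confirmation declares, so there is at most one such round.

Let $k_0$ be the first $k\ge0$ with $g_*\ge2A2^{-k}$ and $\bar T\le D4^k$. By Equation (C.3), every good round from $k_0$ onward declares. Hence
$$\sum_k4^k\,\mathbb P_\delta(\text{round }k\text{ is run})\le4^{k_0}\Big(\frac13+\frac1{1-4p}\Big)\le2\cdot4^{k_0},\qquad 4^{k_0}\le1+\frac{16A^2}{g_*^2}+\frac{4\bar T}D.$$
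Here and in the next display we condition on the coin toss not declaring.

Round $k$ costs at most $3|u|4^k$, plus $(1+3\theta)T_\alpha(X)$ if confirmation is attempted. This extra term is at most $2D4^k$ in any round, and at most $(1+3\theta)\bar T$ in a good round. Since $2pD=|u|$, the expected cost of the rounds is at most
$$(1+3\theta)\bar T+8|u|4^{k_0}\le(1+4\theta)\bar T+8|u|(1+16A^2g_*^{-2}).$$
The rounds are run with probability $1-(1-\theta)\alpha\le(1+\theta)(1-\alpha)$. Taking $\theta$ small in terms of $\eta$ proves Theorem 4.1. $\square$

## D Proofs of the design consequences

*Proof of Corollary 5.1.* Along the ray, $\log\ell_S=O(1)$ for $S\ne[M]$, and $\log\ell_{[M]}=\Lambda+O(1)$. Also $I_S(\delta,n)=\varepsilon^2I_S(h,n)$. By (F2), bounded changes in the thresholds change the value of the program by $O(\varepsilon^{-2})$. Since $I_S\ge I_m$ for $m\in S$, the first assertion follows.

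The allocations of total size at most $L/\Gamma^*$ that meet all single-target constraints are exactly the vectors $Lw^*/\Gamma^*$. One of them meets the joint constraint if and only if $(1+\kappa)L\ge L+\Lambda$.

Finally, (F1) gives $\kappa\ge0$. Suppose $\kappa=0$, and fix an optimal $w^*$. It is positive on every stratum used by a target, because $\Gamma^*>0$. Let $\lambda\in H$ be nearest to $h$ in the $w^*$-seminorm. Its distance is $\sqrt{2\Gamma^*}$, so it is also a nearest point of every hyperplane $H_{\{m\}}$. The nonzero vector $\big(w_j^*(h_j-\lambda_j)/\sigma_j^2\big)_j$ is then proportional to every $Q^{(m)}$. Hence all targets coincide. $\square$

*Proof of Corollary 5.2.* By (F1),
$$\frac{L+\Lambda}{\Gamma^\circ}\le\Phi_h(L,\Lambda)\le\frac L{\Gamma^*}+\frac\Lambda{\Gamma^\circ}.$$
At fixed $\alpha$, it follows that $\varepsilon^2T_\alpha/\Lambda\to1/\Gamma^\circ$. Theorem 4.1 gives the upper bound. Every ray window contains a point satisfying Theorem 3.2, and letting $Y\to\infty$ and then $\eta\to0$ gives the lower bound.

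For strictly positive $w$, the dual formula for the distance to a subspace gives
$$I_{[M]}(h,w)=\max_{0\ne q\in H^\perp}\frac{(q^\top h)^2}{2\sum_jq_j^2\sigma_j^2/w_j}.$$
Here $H^\perp$ is the span of the targets. By (F1), restricting to positive $w$ does not change the supremum over $|w|=1$. By Cauchy–Schwarz, the infimum over such $w$ of the sum in the denominator is $(\sum_j|q_j|\sigma_j)^2$. $\square$

*Proof of Proposition 5.3.* For part (a), apply Step 4 of Appendix B to $\tau_m$, using the single target $Q^{(m)}$ and a ray window in direction $h$. Take $C_1$ large enough for all $m$. Outside a set of window probability $\theta$,
$$\mathbb P_\delta\{\tau_m<\infty,\ I_m(\delta,\tilde n(\tau_m))<b(Y)\}\le\alpha+3\theta.$$
The left side depends on $\delta$ only through $g_m$. So for all but a fraction $M\theta$ of $y$, the inequality holds for every $m$ and every $z\in H$.

Fix such a $y$. Let $t^*$ be the first time at which $I_m(\delta,\tilde n(t))\ge b(Y)$ for all $m$. This time is finite by (F2), and $(1+\theta)t^*\Gamma^*(\delta)\ge b(Y)$. If $t^*>0$, some fixed target $m$ fails its inequality at time $t^*-1$, and hence at all earlier times. Thus
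$$\mathbb P_\delta(\tau<t^*)\le\mathbb P_\delta(\tau_m<t^*)\le\alpha+3\theta.$$
In all cases $\mathbb E_\delta\tau\ge(1-\alpha-3\theta)t^*$. Since $\Lambda=\log y\le\log(2Y)$, taking $\theta$ small proves (a).

For part (b), use the ray version of Equation (B.4) for the full target set. As $Y\to\infty$, the condition $\tau g_*^2>c$ forces $\tau$ to be large. Then $\tilde n(\tau)\le\tau\{w+(2\theta/J)\mathbf 1\}$ coordinatewise. At every nonexceptional point of a window with large $Y$,
$$\mathbb E_\delta\tau\ge\frac{(1-\alpha-3\theta)\,b(Y)}{\varepsilon^2\,I_{[M]}\big(h,\,w+(2\theta/J)\mathbf 1\big)}.$$
Let $Y\to\infty$ and then $\theta\downarrow0$, using the upper semicontinuity in (F1). $\square$
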